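# A Short Convergence Proof for Raber's Simplicial Branch-and-Bound Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem for Raber's simplicial branch-and-bound method for nonconvex all-quadratic programs over a polytope. The theorem states that if the method, run in exact arithmetic with longest-edge bisection, does not stop, then every accumulation point of its iterates is a global minimizer. A count of long edges shows that the diameters of the selected simplices tend to zero, and the theorem follows by continuity. The proof needs no error estimate for the relaxation, no nested subsequence and no quoted result on bisection. Finiteness for infeasible problems is a consequence rather than a prerequisite.

**Key words:** Branch-and-bound, Global optimization, Nonconvex quadratic constraints, Longest-edge bisection

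## 1. Introduction

Pooling, packing and location problems lead to optimization models whose objective and constraints are quadratic but not convex (see [11] and the references given there). We study such a model in the form

$$\min\{f^0(x) : x\in D\},\qquad D=\{x\in P : f^i(x)\le 0,\ i=1,\dots,p\}, \tag{1}$$

where $P\subset\mathbb R^n$ is a nonempty polytope and $f^i(x)=x^TQ^ix+(d^i)^Tx+c^i$ with $Q^i$ symmetric $(i=0,\dots,p)$. For each $i$, a symmetric positive semidefinite matrix $C^i$ is given such that $Q^i-C^i$ is negative semidefinite. The set $D$ may be empty, and no constraint qualification is imposed.

Raber [11] solves (1) by bisecting simplices and computing lower bounds from linear programs. His main result [11, Theorem 1] says that every accumulation point of an infinite sequence of iterates is optimal. Its proof has four ingredients:

- an estimate of the relaxation error in terms of spectral radii;
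- a separate lemma which excludes $D=\emptyset$;
- a reduction to a nested sequence of simplices;
- the quoted theorem that nested sequences of bisected simplices shrink to a point.

The passage to nested sequences is the usual approach. It underlies the general theory of Horst and Tuy [5], and Hager and Phan [2] combine it with an error estimate in their ellipsoidal method.

The shrinking theorem was stated by Horst [3] and proved, with a rate, by Kearfott [6] (see also [4]). Its proofs bound the length of the new edges and then follow successive generations of simplices or edges. Recent versions of this argument, which counts long edges, are given by Korotov [8, Section 7] and by Korotov and Křížek [9, Appendix A]. For boxes, it is known from interval methods that the widths of the whole sequence of selected sets tend to zero (see Ratschek [12]).

In our proof, one lemma replaces the last two ingredients, and the first two are not needed. The lemma uses the classical bound on new edges and the idea of counting long ones. Instead of following generations, it looks at a single iteration and exhibits a nonnegative integer which would have to decrease forever. This is a familiar way of proving termination (compare [1]). The relaxation is then treated through its values at the vertices, as is customary in concave minimization [5]. Thus the tools are known, and the contribution is the shorter route to the theorem.

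Sections 2 and 3 recall the relaxation and the algorithm. Section 4 contains the complete proof, followed by remarks on other branching rules and on approximate solutions.

## 2. The linear relaxation over a simplex

For $i=0,\dots,p$ put

$$g^i(x,w):=f^i(x)-(x-w)^TC^i(x-w).$$

This function is continuous, is concave in $x$, and satisfies $g^i(x,w)\le f^i(x)$ and $g^i(x,x)=f^i(x)$.

Let $S=[v_0,\dots,v_n]$ be an $n$-simplex, with its vertices numbered in any order. The function $l^i_S$ of [11, Section 2] is the affine function which agrees with $g^i(\cdot,v_0)$ at the vertices. So if $x\in S$ has barycentric coordinates $\lambda_0,\dots,\lambda_n$, then

$$l^i_S(x)=\sum_{j=0}^n\lambda_j\,g^i(v_j,v_0). \tag{2}$$

By concavity,

$$l^i_S(x)\le g^i(x,v_0)\le f^i(x)\qquad(x\in S). \tag{3}$$

The relaxation $LP(S)$ is the linear program

$$\mu(S):=\min\{l^0_S(x) : x\in S\cap P,\ l^i_S(x)\le0,\ i=1,\dots,p\},$$

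where $\mu(S)=\infty$ if it has no feasible point.

## 3. The simplicial branch-and-bound algorithm

Let $\delta(S)$ denote the Euclidean diameter of $S$, i.e., the length of a longest edge. To *bisect* $S$, take any longest edge $[u,w]$ and its midpoint $m$. Replacing either $u$ or $w$ by $m$ gives the two *halves* of $S$, whose union is $S$.

The following is Algorithm 1 of [11], with its deletion and stopping tests merged. All computations are exact, and ties are broken arbitrarily.

ALGORITHM 1

**Initialization.** Take an $n$-simplex $S_0\supset P$, solve $LP(S_0)$, and set $\mathcal P\leftarrow\{S_0\}$.

**Iteration** $k=0,1,2,\dots$

1. Let $\eta^k$ be the least value of $f^0$ at those LP solutions found so far which lie in $D$ ($\eta^k=\infty$ if there are none).
2. Delete from $\mathcal P$ every $S$ with $\mu(S)\ge\eta^k$. If $\mathcal P=\emptyset$, stop.
3. Select $S_k\in\mathcal P$ with least $\mu(S_k)$, and a point $x_k\in S_k$.
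4. Replace $S_k$ in $\mathcal P$ by its two halves and solve their linear programs.

REMARK 1. In [11], $x_k$ is a point of $S_k\cap P$ with $l^0_{S_k}(x_k)=\mu(S_k)$. The choice of $x_k$ does not affect the run, and we allow any point of $S_k$.

It is convenient to keep the deleted simplices in view. Let $\mathcal M_0=\{S_0\}$, and let $\mathcal M_{k+1}$ arise from $\mathcal M_k$ by replacing $S_k$ with its halves. Each $\mathcal M_k$ is finite and covers $S_0$.

## 4. Convergence

We first show that the selected simplices become small.

LEMMA 1. *If Algorithm 1 does not stop, then $\delta(S_k)\to0$.*

*Proof.* Let $[u,w]$ be the edge of $S_k$ that is cut. Every new edge joins its midpoint $m$ to a vertex $v$ of $S_k$, and the parallelogram law gives

$$4\|v-m\|^2=2\|v-u\|^2+2\|v-w\|^2-\|u-w\|^2\le3\,\delta(S_k)^2. \tag{4}$$

Suppose that $\bar\delta:=\limsup_k\delta(S_k)$, which is at most $\delta(S_0)$, is positive. Call an edge *long* if its length exceeds $0.9\,\bar\delta$. Since $\sqrt3/2<0.9$, (4) shows that from some iteration on no new edge is long. Consider only these iterations.

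Give a simplex with $L$ long edges the weight $2^L-1$. If $S_k$ has no long edge, then it and its halves have weight $0$. If it has $L\ge1$ long edges, then one of them is cut, so its halves together weigh at most

$$2\,(2^{L-1}-1)<2^L-1.$$

Hence the total weight of $\mathcal M_k$ never increases, and it decreases for each of the infinitely many $k$ with $\delta(S_k)>0.9\,\bar\delta$. This is impossible for a nonnegative integer. □

The convergence theorem now follows by continuity.

THEOREM 1. *If Algorithm 1 does not stop, then every accumulation point $x^\star$ of $\{x_k\}$ is an optimal solution of Problem (1).*

*Proof.* Let $z_k$ be an optimal solution of $LP(S_k)$, which exists because $\mu(S_k)<\eta^k\le\infty$. Then

$$z_k\in P,\qquad l^i_{S_k}(z_k)\le0\quad(i=1,\dots,p),\qquad l^0_{S_k}(z_k)=\mu(S_k)\le f^0(y)\quad\text{for all }y\in D. \tag{5}$$

Only the last inequality needs proof. A point $y\in D$ lies in some $S\in\mathcal M_k$, and (3) gives $\mu(S)\le f^0(y)$. If $S$ is still in $\mathcal P$ when $S_k$ is selected, then $\mu(S_k)\le\mu(S)$. If it was deleted in an iteration $j\le k$, then $\mu(S_k)<\eta^k\le\eta^j\le\mu(S)$.

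Now let $k$ run through a subsequence with $x_k\to x^\star$. By Lemma 1, $z_k$ and all vertices $v_0,\dots,v_n$ of $S_k$ tend to $x^\star$ as well. So each of the $n+1$ numbers $g^i(v_j,v_0)$ tends to $g^i(x^\star,x^\star)=f^i(x^\star)$. By (2), $l^i_{S_k}(z_k)$ is a convex combination of these numbers, and therefore

$$l^i_{S_k}(z_k)\to f^i(x^\star)\qquad(i=0,\dots,p). \tag{6}$$

Passing to the limit in (5) yields $x^\star\in D$ and $f^0(x^\star)\le f^0(y)$ for all $y\in D$. □

The proof did not assume $D\ne\emptyset$. Since every infinite sequence in $S_0$ has an accumulation point, it also shows that *the algorithm stops if $D=\emptyset$*, which is Lemma 2 of [11].

REMARK 2. It is noted in [11, Remark 4] that bisection may be replaced by any rule under which the diameters along every infinite nested sequence tend to zero. Our proof of Theorem 1 covers this case too. Suppose that such a rule splits each simplex into finitely many $n$-simplices, and let $\varepsilon>0$. The generated simplices of diameter at least $\varepsilon$ form a finitely branching rooted tree without an infinite path. By König's lemma [10], such a tree is finite. No simplex is selected twice, so the conclusion of Lemma 1 holds, and the proof of Theorem 1 is unchanged.

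REMARK 3. For each $\varepsilon>0$, an infinite run satisfies

$$f^i(x_k)\le\varepsilon\quad(i=1,\dots,p),\qquad f^0(x_k)\le\mu(S_k)+\varepsilon$$

for all large $k$. Otherwise a convergent subsequence of violating points would contradict (5) or (6). Thus an $\varepsilon$-feasible point, whose value exceeds that of no feasible point by more than $\varepsilon$, is reached in finitely many steps.

Apart from its Theorem 1, [11] also asserts that the test $\eta^k-\mu(S_k)\le\varepsilon$ ends the algorithm if one feasible point is supplied at the start. In exact arithmetic this assertion is false. Take

$$P=S_0=[-2,2],\qquad f^0(x)=x,\qquad f^1(x)=x^2-2,\qquad f^2(x)=2-x^2,$$

with $C^0=C^2=0$ and $C^1=1$. Then $D=\{\pm\sqrt2\}$, and we supply the point $\sqrt2$. Every feasible $LP(S)$ has rational data and a unique solution, which is therefore rational and not in $D$. Hence $\eta^k=\sqrt2$ for all $k$. An interval containing $-\sqrt2$ has $\mu(S)\le-\sqrt2$ and is never deleted, so the gap never falls below $2\sqrt2$. Failures of upper bounds under nonconvex constraints are discussed in [7].

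## 5. Conclusion

The convergence of Raber's method rests on two facts. An integer weight on long edges forces the selected simplices to shrink, and the relaxed values are averages of vertex values which then share a common limit. Feasibility and optimality of all accumulation points, as well as finiteness in the infeasible case, follow from one passage to the limit.
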